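# On the Limits of Tuning Support Vector Machines: A Cube-Root Law for Nearly Balanced Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two equally likely isotropic Gaussian classes, with sample size $n$ proportional to the dimension, the soft-margin support vector machine (SVM) is known to reach the Bayes error if $n\to\infty$ first and its penalty parameter $\tau\to0$ afterwards. This paper determines how fast the Bayes error can be approached. When the labels are fair coin flips and the intercept is unpenalized, no choice of $\tau$, even by an oracle that knows the test error, brings the excess error below order $n^{-1/3}(\log n)^{-2/3}$. This order is attained, and the rescaled excess converges in law to an explicit multiple of $|G|^{2/3}$, with $G$ standard normal. On the same data, tuned logistic regression and least squares have excess $O_P(n^{-1/2})$. The cause is the accidental imbalance of the sample. For every relative imbalance $\Delta\to0$ with $\Delta\ge(\log n/n)^{3/4}$, we find its cost with the sharp constant, an asymptotically optimal $\tau$, and the threshold on $\tau$ below which the SVM does no better than chance. The same exponent governs distance weighted discrimination and related losses, tuned over $\tau\le e^n$.

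## I. Introduction

Sharp high-dimensional formulas for the error of a classifier are largely motivated by tuning: once the error is a known function of the design parameters, it can be minimized. For the SVM on Gaussian mixtures, such formulas were predicted by the replica method [2], [3]. They were then derived from the convex Gaussian min-max theorem (CGMT) [4] by Kammoun and Alouini [1] and by Mignacco *et al.* [5]. For balanced isotropic classes the advice they give is simple. The curves in [1] favor the smallest values of the penalty parameter $\tau$, and [5] shows that strong regularization reaches the Bayes error computed in [6]. At this level of precision, all the usual losses are equally good after tuning [3], [5].

Unequal classes behave differently. From a numerical evaluation of their formulas, the authors of [5] report a gap to the Bayes error at fixed unequal proportions. Fixed or severe imbalance is also the subject of [7], [8]. In a deterministic setting, Hastie *et al.* [9] and Carmichael and Marron [10] describe the end of the regularization path. With equal class sizes the SVM points along the difference of the sample means. With unequal sizes it points along a cropped version of that difference, and its normalized intercept diverges. In the present scaling, the sufficient condition of [10] for this behavior asks that $\tau$ be of order $1/n$.

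These works leave open a basic case. A random sample from two equally likely classes has a relative imbalance of order $n^{-1/2}$. The limiting formulas do not see this imbalance and send $\tau$ to zero, whereas at finite $n$ doing so produces a constant classifier. We ask how much of the promised optimality survives when $\tau$ is chosen as well as possible.

Our answer is a lower bound with a matching constant, for the model and the SVM of [1] (isotropic noise, unweighted classes, unpenalized intercept). A relative imbalance $\Delta\to0$ of size at least $(\log n/n)^{3/4}$ costs the best tuned SVM an explicit multiple of $(\Delta/\log(1/\Delta))^{2/3}$. With fair-coin labels this gives a cube-root rate, polynomially slower than that of logistic regression. The optimal $\tau$ is also close to a breakdown point: asymptotically, reducing it by 20% raises the error to $1/2$. On the technical side, we replace the CGMT by a direct perturbation analysis of the dual variables, and we control the whole regularization path at once.

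Section II describes the model and Section III states the results. Section IV evaluates them in an example. Section V and the Appendix contain the proofs.

## II. Problem formulation

### A. Statistical model

We observe $\mathbf x_i=y_i\boldsymbol\mu+\mathbf z_i\in\mathbb R^p$ for $1\le i\le n$, with labels $y_i\in\{\pm1\}$ and independent $\mathbf z_i\sim\mathcal N(0,\mathbf I_p)$. A noise level $\sigma\ne1$ is covered by replacing $(\boldsymbol\mu,\tau)$ with $(\boldsymbol\mu/\sigma,\sigma^2\tau)$. There are $n_1$ positive and $n_0$ negative labels. We write
$$
\mu=\|\boldsymbol\mu\|,\qquad \delta=\frac np,\qquad \Delta=\frac{|n_1-n_0|}{n},\qquad L=\log\frac1\Delta .
$$
Let $\varphi$ and $Q$ be the standard normal density and tail function. If the test classes have probabilities $\pi_1$ and $\pi_0$, the classifier $\operatorname{sign}(\mathbf w^T\mathbf x+b)$ has error
$$
\varepsilon=\pi_1Q\Big(\frac{\boldsymbol\mu^T\mathbf w+b}{\|\mathbf w\|}\Big)+\pi_0Q\Big(\frac{\boldsymbol\mu^T\mathbf w-b}{\|\mathbf w\|}\Big).
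$$
For $\mathbf w=0$ the classifier is constant, with error $\pi_0$ or $\pi_1$.

### B. Soft margin SVM

For a convex loss $\ell$ and $\tau>0$, consider
$$
\min_{\mathbf w,b}\ \|\mathbf w\|^2+\frac\tau p\sum_{i=1}^n\ell\big(y_i(\mathbf w^T\mathbf x_i+b)\big).\tag{1}
$$
The SVM of [1] uses the hinge loss $\ell(m)=(1-m)_+$. The optimal $\mathbf w=\mathbf w(\tau)$ is unique, but $b$ need not be. We write $\varepsilon(\tau)$ for the error of a minimizer. All statements hold uniformly over the choice of minimizer.

### C. Benchmarks

Set
$$
r=\sqrt{\mu^2+1/\delta},\qquad a=\frac{\mu^2}{r},\qquad k=\frac{a\varphi(a)}2,\qquad \varepsilon_B=Q(a).
$$
Then $\varepsilon_B$ is the asymptotic Bayes error for equally likely classes when the direction of $\boldsymbol\mu$ is unknown [5], [6]. Let $\varepsilon_M$ be the error of the *mean rule* $\mathbf w=\frac1n\sum_iy_i\mathbf x_i$, $b=0$. This vector has law $\mathcal N(\boldsymbol\mu,\mathbf I_p/n)$, so in the regime below
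$$
\varepsilon_M=\varepsilon_B+O_P(n^{-1/2}).\tag{2}
$$

## III. Main results

**Assumption A-1.** As $n\to\infty$:

- $\delta$ and $\mu$ converge to positive finite limits;
- the labels are deterministic and $\Delta\to0$;
- $|\pi_1-\pi_0|\le\Delta$.

The last item allows both $\pi_j=1/2$ and $\pi_j=n_j/n$. Random labels will be handled by conditioning. We put $\Delta_0=(\log n/n)^{3/4}$.

### A. The error at small penalties

Define
$$
t(\tau)=\frac{2}{\delta r\tau}-r,\qquad f(\tau)=Q(t(\tau)).\tag{3}
$$
Informally, $f$ is the fraction of training points that reach margin one.

**Theorem 1.** *Consider the hinge loss under A-1 with $\Delta\ge\Delta_0$. Fix $\nu\in(0,1)$ and a sequence $f_n\to0$.*

*(i) Uniformly over all $\tau$ for which $f=f(\tau)$ lies in $[\Delta^{1-\nu},f_n]$,*
$$
\varepsilon(\tau)-\varepsilon_M=(k+o_P(1))\left[\frac{\delta f}{\log(1/f)}+\Big(\frac{\Delta}{\delta rf}\Big)^2\right].\tag{4}
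$$

*(ii) Uniformly over $0<\tau\le(1-\nu)\sqrt2/(\delta r\sqrt L)$, we have $\varepsilon(\tau)=\frac12+o_P(1)$.*

*Proof.* See Section V-F. ∎

The first term in (4) is the squared angle between the SVM and the mean rule. The second is the squared normalized intercept. Only the points that reach the margin can compensate for the surplus of one class. If there are few of them, the intercept is large. If there are many, the direction is noisy.

### B. The optimally tuned SVM

The next theorem is our main result. Its infimum is taken after the sample is drawn, so it bounds cross-validation and every other method of selecting $\tau$. Let
$$
\psi(\Delta)=3k\left(\frac{3\Delta}{4r\log(1/\Delta)}\right)^{2/3}.
$$

**Theorem 2.** *Consider the hinge loss under A-1.*

*(i) If $\Delta\ge\Delta_0$, then*
$$
\inf_{\tau>0}\varepsilon(\tau)=\varepsilon_M+(1+o_P(1))\,\psi(\Delta).
$$
*The same expansion holds for $\varepsilon(\tau^\star)$, where $\tau^\star\sim\sqrt3/(\delta r\sqrt L)$ is defined by*
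$$
f(\tau^\star)=f^\star:=\frac1\delta\Big(\frac{4L\Delta^2}{3r^2}\Big)^{1/3}.
$$

*(ii) If $\Delta\le\Delta_0$, then $\inf_{\tau>0}\varepsilon(\tau)=\varepsilon_M+o_P(n^{-1/2})$.*

*Proof.* See Section V-F. ∎

By (2), the tuned SVM is therefore within $O_P(n^{-1/2})$ of $\varepsilon_B$ if and only if $|n_1-n_0|=O(n^{1/4}\log n)$. The threshold in Theorem 1(ii) is asymptotically $\sqrt{2/3}\,\tau^\star\approx0.816\,\tau^\star$.

**Corollary 3 (Fair-coin labels).** *Let the labels be independent uniform signs, let $\pi_0=\pi_1=1/2$, and let $\delta,\mu$ be as in A-1. For the hinge loss,*
$$
n^{1/3}(\log n)^{2/3}\Big(\inf_{\tau>0}\varepsilon(\tau)-\varepsilon_B\Big)\ \Longrightarrow\ 3k\Big(\frac{3|G|}{2r}\Big)^{2/3},\qquad G\sim\mathcal N(0,1),
$$
*with $k$ and $r$ at their limiting values. Moreover, let $\tau=(\delta r)^{-1}\sqrt{2/(g\log n)}$ with $g>0$ fixed. If $g<1/2$, then*
$$
\varepsilon(\tau)-\varepsilon_B=n^{-\min(g,\,1-2g)+o_P(1)}.
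$$
*If $g>1/2$, then $\varepsilon(\tau)\to1/2$ in probability.*

The same effect is present in the limiting formulas. Fix $\delta$, $\mu$ and $\tau$, and let the training and test proportions be fixed at $(1\pm\Delta)/2$. By [1] (see also [5]), $\varepsilon(\tau)$ converges in probability to a constant $\varepsilon^\star(\tau,\Delta)$. Only the existence of this limit is used, and only in the next statement.

**Corollary 4 (Cusp at balance).** *As $\Delta\downarrow0$,*
$$
\inf_{\tau>0}\varepsilon^\star(\tau,\Delta)=\varepsilon_B+(1+o(1))\psi(\Delta).
$$

For comparison, the Bayes error at these proportions, given in [5], is $\varepsilon_B+O(\Delta^2)$.

### C. Other losses

The exponent comes from the linear part of the hinge, and smoothing the corner does not change it.

**Assumption A-2.** The loss is nonnegative and $\ell'(1+z)=-1+H(z)$. Here $H:\mathbb R\to[0,1]$ vanishes on $(-\infty,0]$, is nondecreasing and concave on $[0,\infty)$, and has right derivative $\lambda\in(0,\infty)$ at $0$.

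This covers the Huberized hinge and distance weighted discrimination [11], for which $H(z)=1-(1+z)^{-2}$ on $[0,\infty)$. After rescaling, it also covers the large-margin unified machines [12] whose linear part ends at a positive margin. Put
$$
\gamma=\frac{\lambda\tau}{2+\lambda\tau},\qquad \gamma_\star=\frac{\sqrt3\,\lambda}{2\delta r\sqrt L}.
$$

**Theorem 5.** *For a loss satisfying A-2, Theorems 1 and 2 hold with $\tau$ restricted to $(0,e^n]$ and the following changes. The bracket in (4) becomes*
$$
\frac{\delta\gamma^2f}{\log(1/f)}+\Big(\frac{\Delta}{\delta r\gamma f}\Big)^2,
$$
*while $\psi(\Delta)$ is multiplied by $\gamma_\star^{2/3}$ and $f^\star$ by $\gamma_\star^{-4/3}$.*

With fair-coin labels, the best excess error of these methods thus has order $n^{-1/3}/\log n$. Curvature at the origin removes the obstruction.

**Theorem 6.** *Assume A-1. Let $\ell\ge0$ be convex with Lipschitz derivative, and suppose $\ell'(m)=-c_1+c_2m+O(m^2)$ on $\mathbb R$, with $c_1,c_2>0$. For $\tau=(\Delta+n^{-1}\log^2n)^{1/2}$,*
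$$
\varepsilon(\tau)=\varepsilon_M+O_P(\Delta+n^{-1}\log^2n).
$$

*Proof.* Theorems 5 and 6 are proved in Sections V-F and V-G. ∎

Theorem 6 applies to the logistic, square and squared hinge losses. With fair-coin labels, each of them has error $\varepsilon_B+O_P(n^{-1/2})$ at this $\tau$.

## IV. Numerical illustration

This section evaluates our formulas and reports no simulation. Take $\mu=\delta=1$, the setting in which [1] plots the error against $\tau$. Then $\varepsilon_B\approx0.2398$, which is the height of the plateau at small $\tau$ in that plot, and $k\approx0.110$. With fair-coin labels, the limit in Corollary 3 is about $0.343\,|G|^{2/3}$, and the plateau resolves as follows.

| $\tau^2\log n$ | $10$ | $5$ | $3$ | $2.5$ | constant below $2$ |
|---|---|---|---|---|---|
| $\varepsilon(\tau)-\varepsilon_B$, up to $n^{o_P(1)}$ | $n^{-1/10}$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-1/5}$ | $\varepsilon(\tau)\to1/2$ |

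The constants come from Gaussian tail asymptotics at a level $t$ of order $\sqrt{\log n}$, so they should be expected to set in slowly.

## V. Technical proofs

Theorems 1, 2 and 5 are proved together. Until Section V-G, the loss is the hinge or satisfies A-2. For the hinge, set $\gamma=\gamma_\star=1$, $H(z)=1$ for $z>0$, and $\mathcal I=(0,\infty)$. Otherwise set $\mathcal I=(0,e^n]$. The positive constants $c,C$ depend only on the loss and on the limits of $\mu$ and $\delta$.

### A. Optimality conditions

The vectors $\mathbf v_i=y_i\mathbf x_i$ are i.i.d. $\mathcal N(\boldsymbol\mu,\mathbf I_p)$, and the margins are $m_i=\mathbf w^T\mathbf v_i+y_ib$. By symmetry, assume $D=n_1-n_0\ge0$. Problem (1) is invariant under reordering the sample. We may therefore take $\mathbf y$ uniform among the sign vectors with sum $D$, independently of $\mathbf V=[\mathbf v_1,\dots,\mathbf v_n]$. Define
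$$
\bar{\mathbf v}=\tfrac1n\mathbf V\mathbf 1,\quad \mathbf e=\frac{\bar{\mathbf v}}{\|\bar{\mathbf v}\|},\quad R=\delta\|\bar{\mathbf v}\|,\quad s_i=\mathbf e^T\mathbf v_i-r,\quad \mathbf K=\tfrac1p\mathbf V^T\mathbf V,\quad \mathbf E=\mathbf K-\mathbf I .
$$
Then $\mathbf K\mathbf 1=R(\mathbf s+r\mathbf 1)$. Let $\kappa=2/\tau$. From now on, $t$ and $f$ denote the empirical versions of (3):
$$
t=\kappa/R-r,\qquad f=Q(t).
$$

A pair $(\mathbf w,b)$ solves (1) if and only if there are $u_i\in-\partial\ell(m_i)\subset[0,1]$ with $\kappa\mathbf w=\mathbf V\mathbf u/p$ and $\mathbf y^T\mathbf u=0$. Put $\mathbf d=\mathbf 1-\mathbf u$, $\mathbf W=\kappa\mathbf w$ and $B=\kappa b$. The conditions become
$$
\mathbf W=R\mathbf e-\tfrac1p\mathbf V\mathbf d,\qquad \mathbf y^T\mathbf d=D,\tag{5}
$$
$$
d_i\in1+\partial\ell(1+F_i/\kappa),\qquad\text{where }\ \mathbf F=R(\mathbf s-t\mathbf 1)+B\mathbf y-\mathbf K\mathbf d.\tag{6}
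$$
For a given $\tau$ and an arbitrary real $B$, call $\mathbf d$ a *$B$-solution* if it satisfies (6) alone.

Let $T(x)$ be the unique solution of $T\in1+\partial\ell(1+(x-T)/\kappa)$. With $T$ applied coordinatewise, (6) reads
$$
\mathbf d=T\big(R(\mathbf s-t\mathbf 1)+B\mathbf y-\mathbf E\mathbf d\big).\tag{7}
$$
For the hinge, $T$ is the projection onto $[0,1]$. Under A-2, $T'(x)=H'(z)/(\kappa+H'(z))$ for almost every $x>0$, with $z=(x-T(x))/\kappa\in(0,x/\kappa]$. In both cases $T$ is Lipschitz, takes values in $[0,1]$, vanishes on $(-\infty,0]$, and satisfies almost everywhere
$$
0\le T'\le\gamma\le1,\qquad T'=(1+o(1))\gamma\ \text{ uniformly on }(0,1)\text{ as }\kappa\to\infty.\tag{8}
$$

**Lemma 7.** *A $B$-solution exists for every $B$. If $\mathbf d$ is a $B$-solution, $\mathbf d'$ is a $B'$-solution and $h>0$, then*
$$
(B-B')\,\mathbf y^T(\mathbf d-\mathbf d')\ge0,\tag{9}
$$
$$
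h\|\mathbf d\|_1\le\sum_i\big(s_i-t+|B|/R+h\big)_+ .\tag{10}
$$

*Proof.* Existence follows from Brouwer's theorem applied to (7). Monotonicity of $\partial\ell$ gives $(\mathbf d-\mathbf d')^T(\mathbf F-\mathbf F')\ge0$, and (9) follows because $\mathbf K\succeq0$. Since $d_i>0$ forces $F_i\ge0$, we also have $\mathbf d^T\mathbf F\ge0$. Hence $\sum_id_i(s_i-t+|B|/R)\ge0$. Adding $h\|\mathbf d\|_1$ and using $0\le d_i\le1$ gives (10). ∎

### B. Typical properties of the sample

For $\mathbf w\ne0$, let $\bar{\mathbf w}=\mathbf w/\|\mathbf w\|$, let $\theta$ be the angle between $\mathbf w$ and $\mathbf e$, and let $\eta=b/\|\mathbf w\|=B/\|\mathbf W\|$. Write $N(x)=\#\{i:s_i>x\}$, and let $\boldsymbol\chi_x$ be the indicator vector of $\{i:s_i<x\}$. Put
$$
\mathbf P=\mathbf I-\tfrac1n\mathbf 1\mathbf 1^T,\qquad \boldsymbol\Gamma=\tfrac1p\mathbf V^T(\mathbf I-\mathbf e\mathbf e^T)\mathbf V .
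$$
We also need the following vectors, none of which depends on $\mathbf y$:
$$
\mathbf d^0=T(R(\mathbf s-t\mathbf 1)),\qquad \mathbf U=R(\mathbf s-t\mathbf 1)-\mathbf E\mathbf d^0,\qquad \mathbf A^\pm=\tfrac12\big[T(\mathbf U+B\mathbf 1)\pm T(\mathbf U-B\mathbf 1)\big].
$$

**Lemma 8.** *With probability tending to one, all of the following hold.*

- *(P1) $\big|\|\bar{\mathbf v}\|-r\big|+|\boldsymbol\mu^T\mathbf e-a|\le C\sqrt{\log n/n}$, $\ \max_i|s_i|\le2\sqrt{\log n}$, and $\sum_is_i^4\le Cn$.*
- *(P2) $N(x)=(1+o(1))\,nQ(x)+O(\log^2n)$, uniformly in $x\in\mathbb R$.*
- *(P3) For every nonempty index set $J$, the principal submatrix $\mathbf E_{JJ}$ satisfies $\|\mathbf E_{JJ}\|^2\le C\frac{|J|}n\log\frac{en}{|J|}$.*
- *(P4) $|\boldsymbol\chi_x^T(\boldsymbol\Gamma-\mathbf P)\boldsymbol\chi_{x'}|\le C\sqrt{n\log n}$ for all $x,x'$.*
- *(P5) $|\mathbf y^T\mathbf A^+|\le\Delta\|\mathbf A^+\|_1+C\sqrt{\log n}\,\|\mathbf A^+\|+1$ for all $\kappa\in[1,n]$ and $|B|\le1$.*
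- *(P6) For all $\tau\in\mathcal I$ with $\tau\ge1/n$ and $\mathbf w(\tau)\ne0$,*
$$
|\boldsymbol\mu^T\bar{\mathbf w}-\boldsymbol\mu^T\mathbf e\cos\theta|\le C\sin\theta\sqrt{\log n/n}+C/n .\tag{11}
$$

The proof is in the Appendix. We work on this event, so the remaining arguments are deterministic. They apply to arbitrary sequences of samples, parameters and minimizers, which gives the uniformity claimed in the theorems.

We record three consequences. First, (P3) gives $\|\mathbf K\|\le C$, so $\|\mathbf W\|\le C$. Second, (P1), (P2) and $Q(x+z)\le e^{-xz}Q(x)$ for $z\ge0$ give
$$
\sum_i(s_i-x)_+=\int_x^\infty N(z)\,dz\le \frac{2nQ(x)}x+C\log^3n\qquad(x\ge1).\tag{12}
$$
Third, by (P1) the empirical and deterministic versions of $t+r$ have ratio $1+O(\sqrt{\log n/n})$. The two versions of $f$ thus have ratio $1+o(1)$ whenever either is at least $1/n$. This justifies working with the empirical ones.

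### C. Very small penalties

**Lemma 9.** *(i) If $\Delta\ge\Delta_0$ and $t\ge\sqrt{2L}+1$, every minimizer has $B\ge R(t-\sqrt{2L}-1)$.*

*(ii) Let $\tau<1/n$. If $D\ge1$, then $B\to\infty$. If $D=0$, then $\mathbf W=R\mathbf e$.*

*Proof.* Suppose that $x\le t-1$ satisfies $\sum_i(s_i-x)_+<D$. Let $B'=R(t-x-1)$ and let $\mathbf d'$ be a $B'$-solution. By (10) with $h=1$,
$$
\mathbf y^T\mathbf d'\le\|\mathbf d'\|_1<D=\mathbf y^T\mathbf d .
$$
Then (9) gives $B\ge B'$.

For (i), take $x=\sqrt{2L}$. This is admissible by (12), since $nQ(x)\le D$, $x\to\infty$ and $D\ge n^{1/4}$.

For (ii), note that $t\ge cn$. If $D\ge1$, take $x=\max_is_i$. If $D=0$, then $\mathbf d=0$ and $B=0$ satisfy (5) and (6), and $\mathbf w$ is unique. ∎

Whenever $B\to\infty$, either $\mathbf w=0$ or $\eta\ge B/C\to\infty$. In both cases $\varepsilon\to1/2$.

### D. Localization of nearly optimal classifiers

**Lemma 10.** *Consider a sequence of minimizers with $\tau\in\mathcal I$. If $\varepsilon\le\varepsilon_M+o(1)$, then eventually $\mathbf w\ne0$, and $\theta,\eta\to0$. Whenever $\theta,\eta\to0$,*
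$$
\varepsilon-\varepsilon_M=(k+o(1))(\theta^2+\eta^2)+O\big(\Delta^{3/2}+n^{-1}\log^2n\big).\tag{13}
$$

*Proof.* Either hypothesis excludes $\mathbf w=0$ and $B\to\infty$. By Lemma 9(ii), $\tau<1/n$ is then possible only with $\theta=0$. So (11) holds in all cases.

Let $\alpha=\boldsymbol\mu^T\bar{\mathbf w}$ and $\Psi(\alpha,\eta)=\frac12[Q(\alpha+\eta)+Q(\alpha-\eta)]$. Then $\alpha=a\cos\theta+o(1)$ and $|\varepsilon-\Psi|\le\Delta\min(1,|\eta|)$. We have $\Psi\ge1/2$ for $\alpha\le0$, and $\Psi=\frac12-\frac12\mathbb P(|G-\eta|<\alpha)$ for $\alpha>0$. Thus $(a,0)$ is the unique minimizer of $\Psi$ on $[-a,a]\times[-\infty,\infty]$. Compactness gives the first claim.

For the second, recall that $\varepsilon_M=Q(\boldsymbol\mu^T\mathbf e)$ and $Q''(a)=a\varphi(a)$. Taylor's formula and (11) give
$$
\varepsilon-\varepsilon_M=(k+o(1))(\theta^2+\eta^2)+O\big(\theta\sqrt{\log n/n}+\Delta|\eta|+1/n\big).
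$$
Now use $\theta\sqrt{\log n/n}\le\theta^2/\log n+n^{-1}\log^2n$ and $\Delta|\eta|\le\Delta^{1/2}\eta^2+\Delta^{3/2}$. ∎

**Lemma 11.** *If a sequence of minimizers has $\theta,\eta\to0$, then $t\to\infty$.*

*Proof.* The normalized margins $M_i=m_i/\|\mathbf w\|$ satisfy
$$
\|\mathbf M-\mathbf s-r\mathbf 1\|\le\|\mathbf V\|\,\|\bar{\mathbf w}-\mathbf e\|+|\eta|\sqrt n=o(\sqrt n).
$$
By convexity, $M_i<M_j$ implies $u_i\ge u_j$. For each $z\in(0,1)$, the set $\{i:u_i>z\}$ therefore lies between $\{M_i<x\}$ and $\{M_i\le x\}$ for some $x$. By (P2), any interval of length $o(1)$ contains $o(n)$ of the $s_i$. So the indicator of this set differs from $\boldsymbol\chi_{x-r}$ in $o(n)$ coordinates, uniformly in $z$.

Integrating over $z$ shows that $\mathbf u$ is within $o(\sqrt n)$ of a convex combination of the vectors $\boldsymbol\chi_x$. By (P4) and $\|\boldsymbol\Gamma\|\le C$,
$$
\|\mathbf P\mathbf u\|^2=\mathbf u^T\boldsymbol\Gamma\mathbf u+o(n)=p\|\mathbf W\|^2\sin^2\theta+o(n)=o(n).
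$$
At least $cn$ indices have $s_i+r<-1$. All but $o(n)$ of them have $m_i<0$, and hence $u_i=1$. The mean of $\mathbf u$ therefore tends to $1$, so $\|\mathbf d\|=o(\sqrt n)$.

Suppose that $t$, and with it $\kappa$, is bounded along a subsequence. At least $cn$ indices then have $R(s_i-t)>2$. Since $B\to0$ and $\|\mathbf K\mathbf d\|=o(\sqrt n)$, all but $o(n)$ of them have $F_i\ge1$. For these indices $d_i\ge H(1/\kappa)$, which is bounded away from zero. This contradicts $\|\mathbf d\|=o(\sqrt n)$. ∎

### E. Asymptotic behavior of the dual variables

In this subsection we assume
$$
n^{-9/10}\le f\to0.\tag{14}
$$
Then $t\to\infty$, $t\le\sqrt{2\log n}$, $t^2\sim2\log(1/f)$ and $\gamma\ge c/t$. We write $\tilde O(x)$ for $O(t^Cx)$. Define
$$
\vartheta^2=\frac{2\delta\gamma^2f}{t^2},\qquad \beta=\frac{\Delta}{\delta r\gamma f},\qquad \xi=\frac1t\sqrt{\frac{\log n}{nf}} .
$$

**Lemma 12.** *Under (14), every $B$-solution with $|B|\le e^{-t}$ satisfies*
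$$
\mathbf d^T\boldsymbol\Gamma\mathbf d\sim\|\mathbf d\|^2\sim\frac{2n\gamma^2R^2f}{t^2},\tag{15}
$$
$$
\frac{\mathbf y^T\mathbf d}{n\gamma f}=(1+o(1))B+\tilde O(f+\Delta)+O(\xi).\tag{16}
$$

*Proof.* Let $h=t^{-2}$. For large $n$ we have $|B|\le Rh/2$. Also $Q(t\pm2h)\sim f$, so (P2) gives $N(t\pm h)\sim nf$.

*1) Sparsity.* By (10) and (12), $\|\mathbf d\|^2\le\|\mathbf d\|_1=\tilde O(nf)$. Also $\|\mathbf d^0\|^2\le N(t)=O(nf)$. Let $J$ be the set of indices for which at least one of the following holds:
$$
s_i>t-h,\qquad |(\mathbf E\mathbf d)_i|>Rh/2,\qquad |(\mathbf E\mathbf d^0)_i|>Rh/2 .
$$
Since $\|\mathbf E\|\le C$, we have $|J|=\tilde O(nf)$. By (P3), $\|\mathbf E_{JJ}\|=\tilde O(\sqrt f)$.

Let $\mathbf d^1=T(\mathbf U+B\mathbf y)$. The vectors $\mathbf d$, $\mathbf d^0$, $\mathbf d^1$ and $\mathbf A^\pm$ all vanish outside $J$, because the arguments of $T$ are nonpositive there. As $T$ is 1-Lipschitz, (7) gives
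$$
\|\mathbf d-\mathbf d^0\|\le|B|\sqrt{|J|}+\|\mathbf E_{JJ}\|\,\|\mathbf d\|=\tilde O\big((|B|+\sqrt f)\sqrt{nf}\big).\tag{17}
$$
The same final bound holds for $\|\mathbf A^+-\mathbf d^0\|$.

*2) Norms.* We have
$$
\|\mathbf d^0\|^2=\int_0^\infty2T(x)T'(x)\,N(t+x/R)\,dx .
$$
Insert (P2). Its additive error contributes $O(\log^2n)$, which is negligible under (14). For $z\ge0$, the ratio $Q(t+z/t)/f$ is at most $e^{-z}$ and converges to $e^{-z}$. The substitution $x=Rz/t$, together with (8) and dominated convergence, gives $\|\mathbf d^0\|^2\sim2n\gamma^2R^2f/t^2$.

The quantity $|B|+\sqrt f$ is smaller than every power of $1/t$. So (17) yields $\|\mathbf d\|\sim\|\mathbf A^+\|\sim\|\mathbf d^0\|$. Finally,
$$
\mathbf d^T\boldsymbol\Gamma\mathbf d=\|\mathbf d\|^2+\mathbf d^T\mathbf E\mathbf d-\tfrac1p\big((\mathbf s+r\mathbf 1)^T\mathbf d\big)^2 .
$$
The last two terms are $o(\|\mathbf d\|^2)$, because $\|\mathbf E_{JJ}\|\to0$ and, by (P1), $\sum_{i\in J}(s_i+r)^2\le C\sqrt{n|J|}=o(n)$. This proves (15).

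*3) One more iteration.* By (7), $\|\mathbf d-\mathbf d^1\|\le\|\mathbf E_{JJ}\|\,\|\mathbf d-\mathbf d^0\|$. Hence
$$
|\mathbf y^T(\mathbf d-\mathbf d^1)|\le\sqrt{|J|}\,\|\mathbf d-\mathbf d^1\|=\tilde O\big(nf^{3/2}(|B|+\sqrt f)\big)=n\gamma f\,\big[o(|B|)+\tilde O(f)\big].\tag{18}
$$
Checking the two values of $y_i$ shows that $\mathbf y^T\mathbf d^1=\mathbf y^T\mathbf A^++\mathbf 1^T\mathbf A^-$. We have $\|\mathbf A^+\|_1\le|J|$ and $\|\mathbf A^+\|=O(\gamma\sqrt{nf}/t)$. So (P5) gives
$$
\mathbf y^T\mathbf A^+=n\gamma f\,\big[\tilde O(\Delta)+O(\xi)\big].\tag{19}
$$

*4) Response to the intercept.* Suppose $B\ne0$, since otherwise $\mathbf A^-=0$. The number $A_i^-/B\in[0,\gamma]$ is the average of $T'$ over $[U_i-|B|,U_i+|B|]$. The indices with $|(\mathbf E\mathbf d^0)_i|>Rh/2$ belong to $J$, so their number is at most
$$
Ch^{-2}\|\mathbf E_{JJ}\|^2\|\mathbf d^0\|^2=\tilde O(nf^2)=o(nf).
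$$
For every other index, the averaging interval lies in $[R(s_i-t-h),R(s_i-t+h)]$. The average is then $0$ if $s_i\le t-h$. By (8), it is $(1+o(1))\gamma$ if $t+h<s_i\le t+1/R-h$. Since $N(t\pm h)\sim nf$ and $N(t+1/R-h)=o(nf)$, we obtain
$$
\mathbf 1^T\mathbf A^-=(1+o(1))\,n\gamma fB .
$$
Together with (18) and (19), this proves (16). ∎

**Lemma 13.** *Assume (14).*

*(i) If $\beta=o(e^{-t})$, every minimizer has $|B|\le e^{-t}$.*

*(ii) Every minimizer with $|B|\le e^{-t}$ has $\theta\sim\vartheta$ and $\eta=(1+o(1))\beta+o(\vartheta)+O(\xi)$.*

*(iii) If $\Delta\ge\Delta_0$, then $\xi=o(\vartheta+\beta)$. Consequently $\theta^2+\eta^2\sim\vartheta^2+\beta^2$ in (ii).*

*Proof.* (i) Here $\Delta\le f$ for large $n$, and $\xi\le n^{-1/20}\sqrt{\log n}$. So the additive errors in (16) are $o(e^{-t})$. For $B'=\pm e^{-t}$, a $B'$-solution therefore has $\mathbf y^T\mathbf d'\sim\pm n\gamma fe^{-t}$, whereas $D=o(n\gamma fe^{-t})$. Now apply (9).

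(ii) By (5) and (15), $\|\mathbf W-R\mathbf e\|\to0$ and $p\|\mathbf W\|^2\sin^2\theta=\mathbf d^T\boldsymbol\Gamma\mathbf d$. This gives $\theta\sim\vartheta$. Next put $\mathbf y^T\mathbf d=n\Delta$ in (16) and divide by $\|\mathbf W\|\sim\delta r$. The claim follows because $\tilde O(f)=o(\vartheta)$ and $\tilde O(\Delta)=o(\beta)$.

(iii) The powers of $f$ cancel in the ratio
$$
\frac{\xi^3}{\vartheta\beta^2}\le\frac{C\gamma}{t^2}\Big(\frac{\Delta_0}{\Delta}\Big)^2\to0 .\qquad∎
$$

### F. Concluding

The inequality between arithmetic and geometric means gives
$$
\vartheta^2+\beta^2\ \ge\ 3\Big(\frac{\vartheta^2\beta}2\Big)^{2/3}=3\Big(\frac{\gamma\Delta}{rt^2}\Big)^{2/3},\tag{20}
$$
with equality when $\vartheta^2=2\beta^2$. Suppose that $\Delta\ge\Delta_0$, $t\to\infty$ and $t^2=O(L)$. The right side of (20) is then at least $c\Delta^{2/3}/L$, while the remainder in (13) is $O(\Delta)$. Under these conditions, (14) and $|B|\le e^{-t}$, Lemmas 10 and 13 give
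$$
\varepsilon-\varepsilon_M=(k+o(1))(\vartheta^2+\beta^2).\tag{21}
$$

*1) Proof of Theorem 1 and its counterpart in Theorem 5.* In the range of part (i), condition (14) holds, $t^2=O(L)$, and $\beta\le Ctf^{\nu/(1-\nu)}=o(e^{-t})$. By Lemma 13(i), formula (21) applies. This is the claim, since $t^2\sim2\log(1/f)$. In the range of part (ii), $t-\sqrt{2L}\to\infty$, so $B\to\infty$ by Lemma 9(i).

*2) Upper bound for $\Delta\ge\Delta_0$.* At $\tau^\star$ we have $f=\Delta^{2/3+o(1)}$. This relation implies
$$
t^2\sim\tfrac43L,\qquad \tau\sim\frac{\sqrt3}{\delta r\sqrt L},\qquad \gamma\sim\gamma_\star .\tag{22}
$$
The choice $f\sim\gamma_\star^{-4/3}f^\star$ gives $\vartheta^2\sim2\beta^2$. By step 1 and (20),
$$
\varepsilon(\tau^\star)-\varepsilon_M\sim\gamma_\star^{2/3}\psi(\Delta).
$$

*3) Lower bound for $\Delta\ge\Delta_0$.* It suffices to consider sequences of minimizers with $\tau\in\mathcal I$ and $\varepsilon\le\varepsilon_M+2\gamma_\star^{2/3}\psi(\Delta)$. Lemma 10 gives $\theta^2+\eta^2=O(\Delta^{2/3})$, so $|B|=O(\Delta^{1/3})$. Lemma 11 gives $t\to\infty$, and Lemma 9(i) gives $t\le\sqrt{2L}+2$.

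Therefore $f\ge\Delta^{1+o(1)}\ge n^{-9/10}$ and $|B|\le e^{-t}$, so (21) applies. In particular, both $\vartheta^2$ and $\beta^2$ are $O(\Delta^{2/3})$. Since $t$ and $1/\gamma$ are $O(\sqrt L)$, this forces $f=\Delta^{2/3+o(1)}$, and hence (22). Now (20) and (21) give
$$
\varepsilon-\varepsilon_M\ge(1-o(1))\,\gamma_\star^{2/3}\psi(\Delta).
$$

*4) The case $\Delta\le\Delta_0$.* By Lemma 10, $\inf_{\tau\in\mathcal I}\varepsilon(\tau)\ge\varepsilon_M-O(n^{-1}\log^2n)$. For the upper bound, use the value $\tau^\star$ that corresponds to imbalance $\Delta_0$. The quantities $\vartheta$ and $\xi$ do not depend on $\Delta$, and $\beta$ increases with $\Delta$. Lemma 13 thus gives
$$
\theta^2+\eta^2=O(\psi(\Delta_0))=O\big(n^{-1/2}(\log n)^{-1/6}\big).
$$
With (13), this completes the proofs of Theorems 2 and 5.

*5) Proof of Corollary 3.* By the central limit theorem and Skorokhod's representation, we may assume that $\sqrt n\,\Delta\to|G|>0$ almost surely. Conditionally on the labels, A-1 holds, $\Delta\ge\Delta_0$ eventually, and $L\sim\frac12\log n$. Theorem 2(i) and (2) give the limit law. For the stated $\tau$ we have $f=n^{-g+o(1)}$, so Theorem 1 and (2) give the other claims.

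*6) Proof of Corollary 4.* Take $\Delta_j\downarrow0$ and arbitrary $\tau_j>0$. Choose increasing sample sizes $n_j$ so large that:

- the sample imbalance is $(1+o(1))\Delta_j$ and exceeds $\Delta_0$;
- $f(\tau_j)$ is within a factor $1+o(1)$ of its limit as $n\to\infty$;
- with probability at least $1-1/j$, both $\varepsilon(\tau_j)$ and $\varepsilon_M$ are within $\psi(\Delta_j)/j$ of their limits.

All our proofs apply along the sequence $n_j$. Theorem 2(i) gives $\varepsilon^\star(\tau_j,\Delta_j)-\varepsilon_B\ge(1-o(1))\psi(\Delta_j)$. When $\tau_j=\tau^\star$, Theorem 1(i) gives asymptotic equality. ∎

### G. Losses with curvature (Proof of Theorem 6)

Properties (P1) and (P3) do not involve the loss. Comparison with $(\mathbf w,b)=(0,0)$ gives $\|\mathbf w\|^2\le\tau\delta\ell(0)\to0$. The optimal $b$ is a zero of the nondecreasing function
$$
b'\mapsto\frac1n\sum_iy_i\ell'(\mathbf w^T\mathbf v_i+y_ib')=-c_1\Delta+c_2\Big(b'+\frac{\mathbf w^T\mathbf V\mathbf y}n\Big)+O(\|\mathbf w\|^2+b'^2).\tag{23}
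$$
We have $\|\mathbf V\mathbf y\|\le Cn$ and $\Delta\le\tau^2$. Evaluating (23) at large fixed multiples of $\pm(\tau^2+\|\mathbf w\|)$ shows that $b=O(\tau^2+\|\mathbf w\|)$.

Since $\ell'$ is Lipschitz, stationarity in $\mathbf w$ gives $\kappa\mathbf w=c_1R\mathbf e+O(\|\mathbf w\|+\tau^2)$. Thus $\|\mathbf w\|\asymp\tau$ and $\theta=O(\tau)$.

By inequality (24) in the Appendix, with probability tending to one,
$$
\frac{\mathbf e^T\mathbf V\mathbf y}n=r\Delta+\frac{\mathbf s^T\mathbf y}n=O\big(\Delta+\sqrt{\log n/n}\big)=O(\tau).
$$
Hence $\mathbf w^T\mathbf V\mathbf y/n=O(\tau^2)$. Now (23) yields $b=O(\tau^2)$, so $\eta=O(\tau)$. For a single deterministic $\tau$, the proof of (11) is valid for any convex loss. The Taylor expansion (13) therefore applies and gives $\varepsilon-\varepsilon_M=O(\tau^2)$. ∎

### H. Comparison with analyses based on the CGMT

Three features of the problem called for a different method from that of [1], [5].

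- *Degenerating parameters.* Those works fix $\tau$ and the class proportions, whereas here $\tau$ and $\Delta$ vanish together. In this regime $\mathbf d$ is sparse, and the Gram matrix is nearly the identity on its support.
- *Precision.* Dropping $\mathbf E\mathbf d$ from (7) gives an error bound $\tilde O(nf^{3/2})$ on $\mathbf y^T\mathbf d$. At the optimum, this has the same polynomial order as $D$ itself. The second iteration in Lemma 12 overcomes this, because its correction does not depend on the labels.
- *Oracle tuning.* A lower bound for all $\tau$ must exclude a lucky alignment with $\boldsymbol\mu$ anywhere on the path. This is the role of (P6).

## VI. Conclusion

For balanced isotropic Gaussian classes, first-order analysis declares the tuned SVM Bayes optimal and equivalent to the other usual classifiers. We have shown that with fair-coin labels its excess error has exact order $n^{-1/3}(\log n)^{-2/3}$, while the logistic and square losses achieve $O_P(n^{-1/2})$. The bound concerns formulation (1), with an unpenalized intercept and unweighted classes. The mean rule does not suffer from it, so it can be avoided by changing the method, but not by changing $\tau$. Anisotropic and non-Gaussian noise are not treated here.

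## Appendix: Proof of Lemma 8

We use two published results.

- *Gaussian singular values* [13]. Let $\mathbf Z$ be a $p\times j$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, the square roots of all eigenvalues of $\mathbf Z^T\mathbf Z$ lie within $\sqrt j+x$ of $\sqrt p$.
- *The Carbery–Wright inequality* [15]. Let $q$ be a nonzero polynomial of degree at most $j$ in independent standard Gaussians. Then $\mathbb P\big(|q|\le x(\mathbb Eq^2)^{1/2}\big)\le Cjx^{1/j}$, with $C$ absolute.

The matrix $\mathbf V\mathbf P$ is independent of $\bar{\mathbf v}$, and its law is invariant under rotations of $\mathbb R^p$. Conditionally on $\bar{\mathbf v}$, we may therefore write $s_i=G_i-\bar G+\|\bar{\mathbf v}\|-r$, where the $G_i$ are i.i.d. standard normal with average $\bar G$. In an orthonormal basis of $\mathbf e^\perp$, the matrix $(\mathbf I-\mathbf e\mathbf e^T)\mathbf V$ equals $\mathbf Z\mathbf P$, where $\mathbf Z$ is a $(p-1)\times n$ standard Gaussian matrix independent of the $G_i$.

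**(P1) and (P2).** The first follows from Gaussian and chi-square tail bounds and the law of large numbers. For the second, apply Bernstein's inequality at the quantiles $Q(x)=j/n$ and interpolate by monotonicity. This gives, simultaneously for all $x$,
$$
\big|\#\{i:G_i>x\}-nQ(x)\big|\le C\big(\sqrt{nQ(x)\log n}+\log n\big)\le\frac{nQ(x)}{\log n}+C\log^2n .
$$
The common shift $s_i-G_i=O(\sqrt{\log n/n})$ changes $Q(x)$ by a factor $1+o(1)$, uniformly over $x\le\log n$. For larger $x$, we have $N(x)=0$ and $nQ(x)\le1$.

**(P3).** This is the union bound used for restricted isometries in [14]. For $|J|=j$, the columns of $\mathbf V$ indexed by $J$ form a standard Gaussian matrix plus a matrix of norm $\mu\sqrt j$. Apply the singular value bound with $x^2=4j\log(en/j)$. There are at most $(en/j)^j$ such sets, so the total failure probability is at most $2\sum_{j=1}^n(j/en)^j\to0$.

**(P4).** Condition on $\bar{\mathbf v}$ and $\mathbf s$. For a fixed vector $\mathbf q$, the form $\mathbf q^T\boldsymbol\Gamma\mathbf q$ equals $\|\mathbf P\mathbf q\|^2/p$ times a chi-square variable with $p-1$ degrees of freedom. Apply chi-square concentration to the $O(n^2)$ vectors $\boldsymbol\chi_x\pm\boldsymbol\chi_{x'}$, and polarize.

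**(P5).** The vector $\mathbf y$ has the law of independent signs with mean $\Delta$, conditioned to have sum $D$. This is the most likely value of the sum, so its probability is at least $1/(n+1)$. For any $\mathbf q$ independent of $\mathbf y$, Hoeffding's inequality then gives
$$
\mathbb P\big(|\mathbf y^T\mathbf q-\Delta\mathbf 1^T\mathbf q|>x\|\mathbf q\|\big)\le2(n+1)e^{-x^2/2}.\tag{24}
$$
Apply this to $\mathbf q=\mathbf A^+$, with $x=C\sqrt{\log n}$, on a grid of mesh $n^{-3}$ in $(\kappa,B)\in[1,n]\times[-1,1]$.

It remains to interpolate. For the hinge, $T$ does not depend on $\kappa$. Under A-2, concavity gives $zH'(z)\le1$, so $H(F/\kappa)$ is 1-Lipschitz in $\kappa\ge1$ for each $F$. The map $z\mapsto z-H((x-z)/\kappa)$ has slope at least one, so its zero $T(x)$ is also 1-Lipschitz in $\kappa$. Hence $\mathbf A^+$ is $C\sqrt n$-Lipschitz in $(\kappa,B)$, and the interpolation error in (P5) is less than $1$.

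**(P6).** *A single $\tau$.* Condition on $\bar{\mathbf v}$ and $\mathbf y$. The law of $\mathbf V$ is invariant under rotations fixing $\mathbf e$, and $\mathbf w(\tau)$ rotates with $\mathbf V$. So the component of $\bar{\mathbf w}$ orthogonal to $\mathbf e$, when it is nonzero, has a uniform direction $\boldsymbol\omega$ in $\mathbf e^\perp$. Such a direction satisfies
$$
\mathbb P(|\boldsymbol\mu^T\boldsymbol\omega|>\mu x)\le2e^{-(p-1)x^2/2}.\tag{25}
$$
This proves (11) for one $\tau$, with failure probability at most $n^{-10}$.

*The range $1/n\le\tau\le\tau_1:=e^{n^4}$.* Let $g(\mathbf w)=\min_b\frac1p\sum_i\ell(\mathbf w^T\mathbf v_i+y_ib)$. This function is convex, and $-2\mathbf w(\tau)/\tau\in\partial g(\mathbf w(\tau))$. Write $\mathbf w=\mathbf w(\tau)$ and $\mathbf w'=\mathbf w(\tau')$. Monotonicity of $\partial g$ gives $(\mathbf w/\tau-\mathbf w'/\tau')^T(\mathbf w-\mathbf w')\le0$, and therefore
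$$
\|\mathbf w-\mathbf w'\|\le|1-\tau'/\tau|\,\|\mathbf w\| .
$$
Thus $\bar{\mathbf w}$ moves by $O(1/n)$ when $\log\tau$ moves by $1/n$. A union bound over a grid of $O(n^5)$ points proves (11) on the whole range. This settles (P6) under A-2.

*The range $\tau>\tau_1$ for the hinge.* We use the piecewise linearity of the path [9] and bound its last breakpoint. With $\boldsymbol\alpha=\tau\mathbf u$, the optimality conditions are
$$
2p\,\mathbf w=\mathbf V\boldsymbol\alpha,\qquad \mathbf y^T\boldsymbol\alpha=0,\qquad 0\le\alpha_i\le\tau,
$$
together with one of three alternatives for each $i$:
$$
\{\alpha_i=0,\ m_i\ge1\},\qquad\{\alpha_i=\tau,\ m_i\le1\},\qquad\{m_i=1\}.
$$
Each of the $3^n$ choices defines a polyhedron in $(\tau,\mathbf w,b,\boldsymbol\alpha)$. If the maximum of $\tau$ over such a polyhedron is finite and positive, it is attained at a basic solution of the linear program in standard form. By Cramer's rule, it is then a ratio of two minors of the augmented constraint matrix, up to sign.

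In total there are $e^{O(n)}$ such minors. Each is an integer polynomial of degree $O(n)$ in the entries of $\mathbf V$. If it is not identically zero, its second moment is at least $1$, because one of its top-degree coefficients in the monic Hermite basis is a nonzero integer. By the Carbery–Wright inequality and a union bound, all these nonzero minors exceed $e^{-n^3}$ in absolute value with probability tending to one. By Hadamard's inequality, they are also below $e^{n^3}$ with probability tending to one. All finite maxima of $\tau$ are then smaller than $\tau_1$.

Consequently, a polyhedron containing a solution at $\tau_1$ is unbounded in $\tau$. Its convexity and the uniqueness of $\mathbf w(\tau)$ imply that $\mathbf w(\tau)$ is affine on $[\tau_1,\infty)$. It thus stays in the span of $\mathbf w(\tau_1)$ and $\mathbf w(2\tau_1)$. Apply the Gram–Schmidt procedure to the components of these two vectors orthogonal to $\mathbf e$. This produces at most two unit vectors, each of which rotates with $\mathbf V$ and so obeys (25). Inequality (11) follows for all $\tau>\tau_1$. ∎
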